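\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ring}{\mathcal{R}}
\newcommand{\brk}{\underline{\mathrm{rk}}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\tab}{\mathrm{tab}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\wt}{\widetilde}

\title{Border rank with a binary exponent threshold is PSPACE-hard\\ in positive characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that over every field $\F$ of positive characteristic, it is PSPACE-hard to decide whether $x^{H-1}T$ has rank $\le R$ over $\F[x]/(x^H)$, where $T$ is a three-dimensional tensor over the prime field and $H$ is written in binary.
This holds even if both the border rank and the largest axis-rank of $T$ are promised to equal $R$.
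Over the same fields, and for every fixed $\varepsilon>0$, it is PSPACE-hard to approximate the order of approximation of $T$ within a factor of $2^{R^{1-\varepsilon}}$.
The proof uses a reduction from polynomial equations to border rank that preserves the order of approximation exactly.
\end{abstract}

\section{Introduction}
A \textit{rank-$R$ canonical polyadic decomposition (CPD)} of a tensor over a commutative ring writes the tensor as a sum of $R$ outer products of vectors, and the \textit{rank} is the least possible $R$.
For a tensor $T$ over a field $\F$ and an \textit{exponent threshold} $H\ge1$, let $\brk_H(T)$ be the rank of $x^{H-1}T$ over the \textit{border ring} $\F[x]/(x^H)$. This number is nonincreasing in $H$. The \textit{border rank} and the \textit{order of approximation} of $T$ are
\[\brk(T):=\min_H\brk_H(T),\qquad \ord(T):=\min\{h\ge0:\brk_{h+1}(T)=\brk(T)\}.\]

Both quantities matter in fast matrix multiplication: the rank of a border CPD determines the exponent of the resulting algorithm, and its threshold determines the overhead of making that algorithm exact (Bl\"aser, 2013).
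Yang (2024, 2025) gave exhaustive searches for CPDs over finite fields and over their border rings. The second search is much slower than the first. As a way to close the gap, Yang proposed studying the case where $R$ equals the largest axis-rank (flattening rank) of the tensor.

This raises the question of whether border rings make the problem inherently harder.
Ordinary rank is NP-complete over finite fields (H\aa stad, 1990). Over any field it is equivalent to solving polynomial equations (Shitov, 2016; Schaefer and \v Stefankovi\v c, 2018), and over $\overline{\F}_p$ it lies in the counting hierarchy (Andrews et al., 2026).
Work on the order of approximation has focused on its size. Over algebraically closed fields, a three-dimensional tensor of border rank $R$ has order $2^{O(R^2)}$ (Lehmkuhl and Lickteig, 1989), and polynomial bounds hold for special classes of complex tensors (Ganesh et al., 2026).
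We know of no earlier hardness beyond NP for $\brk_H$ over a finite field.

We show that the threshold can encode any polynomial-space computation, already in the case that Yang singled out.

\begin{theorem}\label{main}
Fix a prime $p$. Given a quantified Boolean sentence $\Phi$ and an integer $m\ge1$, one can compute, in time polynomial in $|\Phi|$ and $m$, positive integers $N$ and $R\le m|\Phi|^{O(1)}$ and a tensor $T$ over $\F_p$ of shape $R\times O(R)\times O(R)$ with the following property. Over every field of characteristic $p$, the border rank and the largest axis-rank of $T$ equal $R$, and
\[\ord(T)=\begin{cases}N&\text{if $\Phi$ is true,}\\ p^mN&\text{if $\Phi$ is false.}\end{cases}\]
Consequently, over every such field, it is PSPACE-hard to decide whether $\brk_H(T)\le R$ when $H$ is given in binary. For every fixed $\varepsilon>0$, it is also PSPACE-hard to approximate $\ord(T)$ within a factor of $2^{R^{1-\varepsilon}}$.
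\end{theorem}

Thus, unless $\mathrm{NP}=\mathrm{PSPACE}$, no compressed format for border CPDs gives certificates that can be checked in time polynomial in the tensor size and $\log H$. Binary notation matters here, since over a finite field the problem is in NP when $H$ is unary.

The same construction shows that Yang's special case contains the general problem.

\begin{theorem}\label{special}
Fix a finite field $\F$. Deciding whether a tensor of any dimension with entries in $\F[x]/(x^H)$ has rank $\le R$ reduces in polynomial time to deciding whether $\brk_{H+2}(T')\le R'$, where $T'$ is a three-dimensional tensor over the prime field with axis-$0$ rank $R'$.
\end{theorem}

Section \ref{splitting} evaluates $\Phi$ using arithmetic and one extra operation, a sparse form of the section (Cartier) operators behind the theorem of Christol (1979). Packing exponentially long tables into single arithmetic values is an idea from the study of random access machines (Hartmanis and Simon, 1974; Bertoni et al., 1985).
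Section \ref{equations} expresses this evaluation by equations over border rings.
Section \ref{border} converts such equations into a tensor without changing the threshold. It uses von Staudt's encoding of arithmetic by incidences, as in Mn\"ev (1988). It also uses the fact that rank-one terms whose limits are linearly dependent can contribute new directions in the limit, as in Buczy\'nska and Buczy\'nski (2015).

\subsection{Notation}
\begin{itemize}
\item The axis-$d$ rank of a tensor is the dimension of the span of its axis-$d$ slices.
\item The standard basis vectors are $e_i$, and $\ang{\cdots}$ denotes a span.
\item $\ring_h:=\F[x]/(x^{h+1})$. For $y\in\F[[x]]$, $v(y)$ is the exponent of the largest power of $x$ dividing $y$.
\item The \textit{residue} of an object over $\ring_h$ or $\F[[x]]$ is its reduction mod $x$, and the object is a \textit{lift} of its residue.
\item Vectors with linearly independent residues extend to a basis. Hence some linear automorphism lifting the identity sends each of them to its residue. We call applying it \textit{normalizing} the vectors. Over $\ring_h$, such an automorphism fixes every multiple of $x^h$.
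\end{itemize}

\section{Splitting}\label{splitting}
Let $Q:=p^m$. A \textit{program} starts from $1,t\in\F_p[t]$ and performs a fixed sequence of operations on previously computed polynomials. Each operation is a sum, a difference, a product, or a \textit{split}. A split may only be applied to a polynomial of the form
\[F=F_0^Q+tF_1^Q,\qquad F_0,F_1\in\F_p[t],\]
and it returns $F_0$ and $F_1$.

\begin{lemma}\label{program}
In time polynomial in $|\Phi|$ and $m$, one can write down a program with $m|\Phi|^{O(1)}$ operations, of which $|\Phi|^{O(1)}$ are splits, that computes the truth value $\tau\in\{0,1\}$ of $\Phi$.
\end{lemma}
\begin{proof}
Define the \textit{table} of a function $f:\{0,1\}^n\to\F_p$ as
\[\tab(f):=\sum_{b}f(b)\,t^{b_0+b_1Q+\dots+b_{n-1}Q^{n-1}}.\]
Since $F(t)^Q=F(t^Q)$ in $\F_p[t]$, for $n\ge1$ we have
\[\tab(f)=\tab(f(0,\cdot))^Q+t\cdot\tab(f(1,\cdot))^Q
=\tab(f(\cdot,0))+t^{Q^{n-1}}\tab(f(\cdot,1)).\]
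The powers $t^{Q^i}$ are available by repeated squaring. By the first identity, a split restricts the first argument of $f$ to $0$ and to $1$. The second identity joins the two restrictions with that argument placed last. Thus we can shift the arguments cyclically.

With $O(n)$ shifts, we can therefore restrict any argument, or assemble a function from its two restrictions at any position. We can also identify two arguments: set both to $0$, set both to $1$, and assemble the results.

For $f,g$ with $n$ arguments, $\tab(f)\tab(g)^{Q^n}$ is the table of $(b,b')\mapsto f(b)g(b')$. Identifying each $b_i$ with $b'_i$ gives the table of the pointwise product $fg$. This takes $O(n^2)$ splits and $O(n^2+nm)$ operations.

The constant function $1$ has table $\prod_{i<n}(1+t^{Q^i})$, and replacing the $i$-th factor by $t^{Q^i}$ gives the table of $b\mapsto b_i$. Now write $\Phi$ in prenex form and evaluate it from the inside out. Negation is $1-f$, conjunction is $fg$, and a universal quantifier is the product of two restrictions; the other connectives and quantifiers reduce to these. The final table has no arguments and equals $\tau$.
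\end{proof}

\section{Equations over border rings}\label{equations}
A \textit{system} $\Sigma$ is a set of variables, one of them marked $y_*$, with a list of equations of the forms $y=y'+y''$ and $y=y'y''$. Its size $|\Sigma|$ counts variables and equations.
For $h\ge1$, a \textit{level-$h$ solution} is a solution with all values in $x\ring_h$ and with $y_*=\theta x^h$ for some nonzero $\theta\in\F$.
This is a quantitative relative of approximate polynomial satisfiability (Guo et al., 2019).

\begin{lemma}\label{system}
In time polynomial in $|\Phi|$ and $m$, one can compute an integer $N$ and a system of size $m|\Phi|^{O(1)}$ such that, over every field of characteristic $p$, the least level of a solution is $N$ if $\Phi$ is true and $QN$ if $\Phi$ is false.
\end{lemma}
\begin{proof}
Suppose the program of Lemma \ref{program} has $k$ operations, $k'$ of them splits, and set $N:=2^{k+1}Q^{k'}$.
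Take variables $u,z,y_*$, and a variable $y_F$ for each value $F$ produced by a step of the program; $y_F$ is intended to equal $uF(u)$. Let $y_1$ be $u$, and impose
\begin{gather*}
y_t=u^2,\qquad y_{F\pm G}=y_F\pm y_G,\qquad u\,y_{FG}=y_Fy_G,\qquad u^{Q-1}y_F=y_{F_0}^Q+u\,y_{F_1}^Q
\end{gather*}
for the corresponding operations, together with
\[u=y_\tau+z^Q,\qquad y_*=u^N.\]
Repeated squaring with auxiliary variables turns these into a system of size $O(k+k'm)$.

If $\Phi$ is true, the intended values with $u=x$, $z=0$ form a level-$N$ solution. If $\Phi$ is false, those with $u=x^Q$, $z=x$ form a level-$QN$ solution.

Conversely, take a level-$h$ solution, choose representatives in $\F[[x]]$, and let $\nu:=v(u)\ge1$. The last equation gives $h=N\nu$. It remains to show that if $Q\nmid\nu$, then $\Phi$ is true.

Let $\delta_F:=y_F-uF(u)$. Suppose that before some operation, all errors $\delta_F$ have valuation $\ge E$, where $2\nu\le E\le h$.
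The error of a sum or difference then has valuation $\ge E$. The error of a product has valuation $\ge E-\nu\ge E/2$.
For a split, taking $Q$-th powers is additive, so
\[\delta_{F_0}^Q+u\,\delta_{F_1}^Q\equiv u^{Q-1}\delta_F\pmod{x^{h+1}}.\]
If both terms on the left are nonzero, their valuations differ mod $Q$, so they cannot cancel. Each therefore has valuation $\ge E$, and both new errors have valuation $\ge(E-\nu)/Q\ge E/(2Q)$.

Starting from $E=h=2^{k+1}Q^{k'}\nu$, we obtain $v(\delta_\tau)\ge2\nu$. If $\tau=0$, then $v(y_\tau)\ge2\nu$, and the equation $u=y_\tau+z^Q$ gives $Qv(z)=\nu$. This contradicts $Q\nmid\nu$.
\end{proof}

\section{Border rank}\label{border}
\subsection{Motivation and Definitions}
The remaining step works over every field $\F$.

\begin{theorem}\label{universal}
Given a system $\Sigma$, one can compute in polynomial time an integer $R=O(|\Sigma|)$ and a tensor $T$ over the prime field, of shape $R\times O(R)\times O(R)$ and axis-$0$ rank $R$, such that for all $H\ge1$,
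\[\brk_H(T)\le R\iff\Sigma\text{ has a level-$h$ solution for some }1\le h<H.\]
The tensor depends only on $\Sigma$ and the characteristic of $\F$.
\end{theorem}

The difficulty is that $T$ prescribes only the leading coefficient of a border CPD, whereas we need equations to hold to high precision. We will force the residues of the rank-one terms to satisfy many linear relations, and force all of these relations to first fail at the same power $x^h$.

A \textit{configuration} consists of:
\begin{itemize}
\item nonzero vectors $b_1,\dots,b_n$, called \textit{points}, that span an $\F$-vector space $U$ (repetitions are allowed);
\item a matrix $Y\in\F^{s\times n}$ with $s\ge2$ and no zero row, such that $\sum_iY_{\ell i}b_i=0$ for every row $\ell$;
\item a \textit{target} $g_\ell\in U$ for every row $\ell$.
\end{itemize}
Write $I_\ell$ for the support of row $\ell$. A \textit{level-$h$ realization} consists of lifts $\wt b_i$ and $\wt Y$ over $\ring_h$, where $\wt Y$ has the same support as $Y$, and a nonzero $\theta\in\F$, such that
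\[\forall\ell:\quad\sum_i\wt Y_{\ell i}\wt b_i=\theta x^hg_\ell.\]
A configuration is \textit{rigid} if
\begin{itemize}
\item[(a)] $\dim\ker Y=\dim U$, i.e., $\ker Y=\{(\phi(b_i))_i:\phi\in U^*\}$; and
\item[(b)] every diagonal matrix that maps the column space of $Y$ into itself is scalar.
\end{itemize}
It is \textit{simple} if no two points are parallel, every $I_\ell$ has three elements, the span of those three points contains no other point, and $|I_\ell\cap I_{\ell'}|\le1$ for $\ell\ne\ell'$.

\subsection{From systems to configurations}
\begin{lemma}\label{config}
From $\Sigma$ one can compute in polynomial time a rigid configuration, with $O(|\Sigma|)$ points and nonzero entries of $Y$, that for every $h\ge1$ has a level-$h$ realization if and only if $\Sigma$ has a level-$h$ solution.
\end{lemma}
\begin{proof}
Let $U=\F^3$ and begin with the points $e_1,e_2,e_3$. We list the other points by their intended lifts, along with memberships that they must satisfy. The points themselves are obtained by setting all variables to $0$.
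\begin{itemize}
\item $o=e_1-e_2\in\ang{e_1,e_2}$ and $o'=e_2-e_3\in\ang{e_2,e_3}$.
\item For each variable $y$: $A_y=e_1-ye_2\in\ang{e_1,e_2}$, $B_y=e_2-ye_3\in\ang{e_2,e_3}$, and
\[C_y=e_1-ye_3\in\ang{e_1,e_3}\cap\ang{A_y,o'}\cap\ang{o,B_y}.\]
\item For each equation $y=y'y''$: $C_y\in\ang{A_{y'},B_{y''}}$.
\item For each equation $y=y'+y''$: a new point $G=e_1-y'e_2-y''e_3\in\ang{A_{y'},e_3}\cap\ang{C_{y''},e_2}$, and $C_y\in\ang{G,o'}$.
\end{itemize}
A \textit{twin} of a point $X$ is a new point $X^*$ equal to $X$, together with the row $X-X^*$.
Each membership $X\in\ang{X',X''}$ has a unique relation $X-\alpha'X'-\alpha''X''=0$ among the residues, which we make a row. If $X'$ or $X''$ has coefficient zero, we replace its term by the difference between that point and a fresh twin; this lets the lifted coefficient be any multiple of $x$.
All of these rows have target $0$. We also add the \textit{marked row} $e_1-A_{y_*}$, with target $e_2$.

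A level-$h$ solution gives a realization through the intended lifts, because
\begin{gather*}
A_y+yo'=o+B_y=e_1-ye_3,\\
A_{y'}+y'B_{y''}=e_1-y'y''e_3,\qquad G+y'o'=e_1-(y'+y'')e_3.
\end{gather*}

Conversely, in a realization every twin is a multiple of its point, so all the memberships hold. Normalize the lifts of $e_1,e_2,e_3$. Applying a diagonal matrix that lifts the identity, and rescaling points by lifts of $1$, we may also assume that $\wt o=o$ and $\wt o'=o'$, and that in every lifted point the first coordinate with nonzero residue is $1$.
Define $y\in x\ring_h$ by $\wt A_y=e_1-ye_2$. Comparing coordinates in the memberships shows in turn that $\wt C_y$, $\wt B_y$ and $\wt G$ take their intended values, and then that the equations of $\Sigma$ hold. The second coordinate of the marked row gives $y_*=\theta x^h$.

Every point other than $e_1,e_2,e_3$ has a row expressing it through earlier points, so (a) holds.
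To obtain (b), add one further twin of each of $e_1,e_2,e_3$. Choose rows $\ell_1,\dots,\ell_r$ that form a basis of the row space, and append their sum as a row with target $0$. The three new twin rows belong to every basis, so the sum has nonzero coefficients on the three new twins. The lifts of these twins form a basis of $\ring_h^3$, so every realization extends to the appended row by adjusting those three coefficients.

The column space has a unique basis $c^{(1)},\dots,c^{(r)}$ that restricts to the standard basis on coordinates $\ell_1,\dots,\ell_r$. A diagonal matrix preserving the column space must therefore scale each $c^{(a)}$, so its diagonal is constant on the support of $c^{(a)}$. These supports cover all rows and each contains the appended row. This proves (b).
\end{proof}

\begin{lemma}\label{simple}
The configuration in Lemma \ref{config} can be taken to be simple.
\end{lemma}
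\begin{proof}
Enlarge $U$ by a new basis vector $\rho_i$ for each point $i$ and a new basis vector $\sigma_\pi$ for each row $\pi$. Replace the point $b_i$ by the two points $\rho_i$ and $b'_i:=b_i+\rho_i$.
For a row $\pi$ with support $\{i_1,\dots,i_k\}$, where necessarily $k\ge2$, consider the $2k$ \textit{steps}
\[Y_{\pi i_1}b'_{i_1},\ \dots,\ Y_{\pi i_k}b'_{i_k},\ -Y_{\pi i_1}\rho_{i_1},\ \dots,\ -Y_{\pi i_k}\rho_{i_k}.\]
They sum to zero, so they form a closed walk starting at $V_{\pi,0}:=\sigma_\pi$. Add the vertices $V_{\pi,a}$ of this walk as points, with $a$ taken mod $2k$. Replace row $\pi$ by the $2k$ rows
\[V_{\pi,a-1}+(\text{step }a)-V_{\pi,a},\qquad 1\le a\le 2k,\]
with target $g_\pi$ for $a=1$ and target $0$ otherwise.

\textit{Simplicity.} The vertices of walk $\pi$ have $\sigma_\pi$-coordinate $1$, and their sets of nonzero $\rho$-coordinates are distinct. Together with $b_i\ne0$, this shows that no two points are parallel.
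Any two vertices in the span of a row agree in all $\rho$-coordinates except that of its step, so there are only two such vertices. The only other point in the span is the one used by the step.
Two rows sharing two points would thus share all three, which is impossible because each walk is a cycle of length at least $4$.

\textit{Realizations.} Given a realization of the old configuration, use the same formulas with $\wt Y$ and $\wt b_i$, and subtract $\theta x^hg_\pi$ from each vertex $V_{\pi,a}$ with $1\le a<2k$.
Given a realization of the new configuration, normalize the lifts of all $\rho_i$ and $\sigma_\pi$, and project onto the old space. Add up the rows of walk $\pi$, with multipliers that lift $1$ and cancel $V_{\pi,1},\dots,V_{\pi,2k-1}$. This realizes row $\pi$ on the projected lifts of the $b'_i$.

\textit{Rigidity.} A vector $\xi$ in the new kernel is determined by its values at the $\rho_i$ and $\sigma_\pi$, which are free, and by $(\xi(b'_i)-\xi(\rho_i))_i$, which can be any vector of the old kernel. This gives (a).

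Similarly, a vector lies in the new column space if and only if its sums over the walks form a vector in the old column space. The old column space contains no $e_\pi$, since otherwise the projection onto coordinate $\pi$ would violate (b).
Suppose a diagonal matrix $\Theta$ preserves the new column space. Applying it to $e_\ell-e_{\ell'}$, for rows $\ell,\ell'$ of one walk, shows that its diagonal is constant on each walk. It then induces a diagonal matrix preserving the old column space, so it is scalar.
\end{proof}

\subsection{From configurations to tensors}
Fix a simple rigid configuration with $n$ points and $s$ rows, and let $R:=n+3s$.
Let $J$ be the set of $R$ indices consisting of $1,\dots,n$ and the pairs $(\ell,a)$, where $\ell$ is a row and $a\in\mathbb Z/3$.
Let $W$ be $U$ enlarged by new basis vectors $w_\ell$, one for each row, and $\eta_j$, one for each $j\in J$.
We view elements of $W\otimes\F^n$ as matrices. The \textit{$w_\ell$-row} and \textit{$\eta_j$-row} of such a matrix are its components along those basis vectors.

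For a row $\ell$, write $I_\ell=\{i_0,i_1,i_2\}$ and $\kappa_a:=Y_{\ell i_a}$, and define
\begin{gather*}
\beta_{\ell,2}:=w_\ell,\qquad\beta_{\ell,1}:=\beta_{\ell,2}-\kappa_2b_{i_2},\qquad\beta_{\ell,0}:=\beta_{\ell,1}-\kappa_1b_{i_1},\\
\gamma_{\ell,a}:=e_{i_a}/\kappa_a-e_{i_{a+1}}/\kappa_{a+1}.
\end{gather*}
The three $\beta_{\ell,a}$ are linearly independent, and $\beta_{\ell,a}-\beta_{\ell,a-1}=\kappa_ab_{i_a}$ for all $a$.
The three $\gamma_{\ell,a}$ sum to zero and span a plane $\Gamma_\ell$. Each nonzero vector in $\Gamma_\ell$ has at least two nonzero entries, all in $I_\ell$. Hence it is neither parallel to any $e_i$ nor supported in any other $I_{\ell'}$.

Now define the matrices
\begin{gather*}
P_i:=b_i\otimes e_i,\qquad P_{\ell,a}:=\beta_{\ell,a}\otimes\gamma_{\ell,a},\\
M_\ell:=g_\ell\otimes e_{i_0}/\kappa_0+\sum_a\left(\eta_{i_a}\otimes e_{i_a}-\eta_{\ell,a}\otimes\gamma_{\ell,a}\right).
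\end{gather*}
Summation by parts gives
\begin{equation}\label{hexagon}
\sum_aP_{i_a}=\sum_aP_{\ell,a}.
\end{equation}
Let $T$ be the tensor whose $R$ axis-$0$ slices are all the $P_i$, $P_{\ell,0}$, $P_{\ell,1}$ and $M_\ell$, and let $L$ be their span.
These slices are linearly independent. In a linear combination, the $\eta_{\ell,0}$-row determines the coefficient of $M_\ell$, the $w_\ell$-row determines those of $P_{\ell,0}$ and $P_{\ell,1}$, and the $P_i$ occupy different columns.

\begin{lemma}\label{complete}
If the configuration has a level-$h$ realization, then $\brk_{h+1}(T)\le R$.
\end{lemma}
\begin{proof}
Define $\wt\beta_{\ell,a}$ and $\wt\gamma_{\ell,a}$ by the formulas above, using $\wt Y$ and $\wt b_i$. The differences of the $\wt\beta_{\ell,a}$ are as before, except that $\wt\beta_{\ell,0}-\wt\beta_{\ell,2}=\wt\kappa_0\wt b_{i_0}-\theta x^hg_\ell$. Set
\[\wt P_i:=(\wt b_i+\theta x^h\eta_i)\otimes e_i,\qquad\wt P_{\ell,a}:=(\wt\beta_{\ell,a}+\theta x^h\eta_{\ell,a})\otimes\wt\gamma_{\ell,a}.\]
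Over $\ring_h$, we have $\sum_a(\wt P_{i_a}-\wt P_{\ell,a})=\theta x^hM_\ell$ and $x^h\wt P_j=x^hP_j$. So every slice of $x^hT$ is a linear combination of these $R$ outer products.
\end{proof}

For the converse, we first show that $L$ contains no other rank-one matrices, even to first order.

\begin{lemma}\label{isolated}
Let $X\in L$. If $X$ has rank one, then it is a multiple of some $P_j$, $j\in J$. If $X=b'\otimes c+b\otimes c'$, where $b\otimes c=P_j$, then $X$ is a multiple of $P_j$.
\end{lemma}
\begin{proof}
In the second case, say that $X$ is \textit{tangent} at $P_j$.
In both cases the $\eta$-rows of $X$ span a space of dimension $\le1$. If $M_\ell$ occurred in $X$, the $\eta_{\ell,a}$-rows would span $\Gamma_\ell$. Hence $X=\sum_{j\in J}\lambda_jP_j$.
The $w_\ell$-row of $X$ is $\sum_a\lambda_{\ell,a}\gamma_{\ell,a}\in\Gamma_\ell$. Whenever it vanishes, the three $\lambda_{\ell,a}$ are equal, and we use \eqref{hexagon} to make them zero.

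If $X$ is tangent at $P_i$, its $w$-rows are multiples of $e_i$, so they vanish. For $k\ne i$, column $k$ is then $\lambda_kb_k$ and is a multiple of $b_i$, so $\lambda_k=0$.
Likewise, if $X$ has rank one and all its $w$-rows vanish, then only one $\lambda_i$ is nonzero, since no two points are parallel.

Otherwise, for some $\ell$, either $X$ has rank one and a nonzero $w_\ell$-row, or $X$ is tangent at some $P_{\ell,a}$. All other $w$-rows are then supported in $I_\ell$, so they vanish.
For $k\notin I_\ell$, column $k$ equals $\lambda_kb_k$ and also vanishes: in the first case all rows are supported in $I_\ell$, and in the second case the column is a multiple of $\beta_{\ell,a}\notin U$.

So $X$ is in the span of the six matrices in \eqref{hexagon}. In the bases $(\beta_{\ell,a})_a$ and $(e_{i_a}/\kappa_a)_a$, these are $E_{a,a}-E_{a-1,a}$ and $E_{a,a}-E_{a,a+1}$, where the $E$'s are matrix units. Thus $X$ is supported on the six positions $(a,a)$, $(a,a+1)$, and its entries sum to zero.
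These positions contain no $2\times2$ rectangle. A rank-one $X$ therefore has exactly two nonzero entries, which are opposite and lie in one row or column, so it is a multiple of one of the six matrices.
If $X$ is tangent at $P_{\ell,a}$, each row other than row $a$ is zero or has support $\{a,a+1\}$. That support is not available to these rows, so $X$ is a multiple of $P_{\ell,a}$.
\end{proof}

\begin{lemma}\label{sound}
If $\brk_H(T)\le R$, then $\brk_H(T)=R$, and the configuration has a level-$h$ realization for some $1\le h<H$.
\end{lemma}
\begin{proof}
Taking representatives over $\F[[x]]$, we have $x^{H-1}\wt T=\sum_{r=1}^Ra_r\otimes Z_r$, where $\wt T$ lifts $T$. We may assume that each $Z_r$ is an outer product of two vectors with nonzero residues, by moving powers of $x$ and zero factors into $a_r$.
Let $\wt L$ be the $\F[[x]]$-span of the slices of $\wt T$, and let $\Lambda$ be the span of the $Z_r$.

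The slices have independent residues, so $\wt L$ is a direct summand of rank $R$ in the module of all matrices. Since $x^{H-1}\wt L\subseteq\Lambda$, at least $R$ terms are needed, and the $Z_r$ form a basis of the $\F((x))$-span of $\wt L$. Therefore
\[x^{H-1}\wt L\subseteq\Lambda\subseteq\wt L.\]

\textit{Step 1: the residues.} By Lemma \ref{isolated}, after scaling, each $Z_r$ lifts some $P_j$. Suppose two of them, $Z$ and $Z'$, lift the same $P_j=b\otimes c$.
Fix a nonzero coordinate of $b$ and one of $c$. Rescale the factors of $Z$ and $Z'$ by units so that they lift $b$ and $c$ and agree with them exactly in the fixed coordinates.
As $Z\ne Z'$, the two pairs of factors differ by $x^d(b',c')$ mod $x^{d+1}$, for some $d\ge1$ and some nonzero pair $(b',c')$ over $\F$.
Then $(Z'-Z)/x^d\in\wt L$ has residue $b'\otimes c+b\otimes c'$. By Lemma \ref{isolated} this is a multiple of $b\otimes c$, so $b'\in\ang b$ and $c'\in\ang c$. The fixed coordinates force $b'=0$ and $c'=0$, a contradiction.

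Since $|J|=R$, each $P_j$ has exactly one lift among the $Z_r$. Call it $\wt P_j$, and denote its factors with tildes.

\textit{Step 2: the level.} The matrices $\wt P_i$, $\wt P_{\ell,0}$, $\wt P_{\ell,1}$, together with the slices $\wt M_\ell$ of $\wt T$, form a basis of $\wt L$. Expanding $\wt P_{\ell,2}$ in this basis gives relations
\[\sum_{j\in J}\mu_{\ell j}\wt P_j=\sum_{\ell'}\wt\Theta_{\ell\ell'}\wt M_{\ell'},\]
in which $\wt P_{\ell,2}$ has coefficient $-1$ and no other $\wt P_{\ell',2}$ occurs. By \eqref{hexagon}, $\mu_{\ell i}$ lifts $1$ for $i\in I_\ell$, and $x$ divides $\wt\Theta$.
The module $\wt L/\Lambda$ is the quotient of $\F[[x]]^s$ by the rows of $\wt\Theta$, and $x^{H-1}$ annihilates it. So the largest power $x^h$ dividing $\wt\Theta$ satisfies $1\le h<H$.

From now on we work over $\ring_h$, where for some nonzero $\Theta\in\F^{s\times s}$,
\begin{equation}\label{relation}
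\sum_{j\in J}\mu_{\ell j}\wt P_j=x^h\sum_{\ell'}\Theta_{\ell\ell'}M_{\ell'}.
\end{equation}
Choose a set $I^*$ of points that form a basis of $U$. Normalizing on both sides, we may assume that $\wt P_i=\wt b_i\otimes e_i$ for all $i$, that $\wt b_i=b_i$ for $i\in I^*$, and that $\wt\beta_{\ell,2}=w_\ell$ for all $\ell$. The right side of \eqref{relation} is unchanged.

\textit{Step 3: each relation involves only its own row.} Fix $\ell$. In \eqref{relation}, quotient the left tensor factor by the three $\wt\beta_{\ell,a}$, and the right tensor factor by the $e_i$ with $i\in I_\ell$. Both quotients are free modules. This kills $M_\ell$ and the six matrices $\wt P_{i_a}$, $\wt P_{\ell,a}$.

The residues of the remaining matrices are the images of $P_i$ for $i\notin I_\ell$, and of $P_{\ell',0}$, $P_{\ell',1}$, $M_{\ell'}$ for $\ell'\ne\ell$. By simplicity, each such $b_i$ stays nonzero and each $\Gamma_{\ell'}$ injects into the quotient. So the argument used for the slices of $T$ shows that these residues are linearly independent.
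Hence the coefficients of all the remaining matrices vanish in $\ring_h$. In particular, $\Theta$ is diagonal.

The functional $e_i\mapsto Y_{\ell i}$ vanishes on $\Gamma_\ell$, so it has a lift $\alpha$ that vanishes on $\wt\gamma_{\ell,0}$ and $\wt\gamma_{\ell,1}$. Set $\wt Y_{\ell i}:=\mu_{\ell i}\alpha(e_i)$; this lifts row $\ell$ of $Y$ and has the same support. Applying $\alpha$ to the right factor of \eqref{relation} gives
\begin{equation}\label{almost}
\sum_i\wt Y_{\ell i}\wt b_i\equiv x^h\Theta_{\ell\ell}\Big(g_\ell+\sum_iY_{\ell i}\eta_i\Big)\pmod{\ang{w_\ell}}.
\end{equation}

\textit{Step 4: all relations fail together.} Fix $1\le k\le n$, and let $\xi_i$ be the $\eta_k$-coordinate of $\wt b_i$. Then \eqref{almost} gives $\wt Y\xi=x^h\Theta Ye_k$.
The vector $\xi$ vanishes on $I^*$, and by (a) the columns of $Y$ outside $I^*$ are linearly independent. The corresponding submatrix of $\wt Y$ thus has a left inverse, so $\xi=x^h\xi'$ with $\xi'\in\F^n$.
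It follows that $Y\xi'=\Theta Ye_k$.

As $k$ was arbitrary, $\Theta$ preserves the column space of $Y$. By (b), $\Theta=\theta I$, and $\theta\ne0$. Projecting \eqref{almost} onto $U$ gives a level-$h$ realization.
\end{proof}

\subsection{Complexity}
\begin{proof}[Proof of Theorem \ref{universal}]
Combine Lemmas \ref{config}, \ref{simple}, \ref{complete} and \ref{sound} with the monotonicity of $\brk_H$. The constructions use only linear algebra over the prime field, and the final configuration has $O(|\Sigma|)$ points and rows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Theorem \ref{universal} to the system of Lemma \ref{system}. That system always has a solution at some level, so $\brk(T)=R$. No axis-rank exceeds the border rank, so $R$ is the largest axis-rank. Furthermore, $\ord(T)$ is the least level of a solution, which is $N$ or $p^mN$ as claimed.

Deciding $\Phi$ is PSPACE-complete (Stockmeyer and Meyer, 1973), and $\Phi$ is true if and only if $\brk_{N+1}(T)\le R$.
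For the approximation problem, take $m$ to be a sufficiently large polynomial in $|\Phi|$. Since $R\le m|\Phi|^{O(1)}$, we then have $m>2R^{1-\varepsilon}$, so an estimate within a factor of $2^{R^{1-\varepsilon}}$ distinguishes $N$ from $p^mN$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{special}]
We may assume that $R$ is at most the number of tensor entries. The existence of a CPD is then a polynomial-size set of equations over $\F[x]/(x^H)$.
Write $\F=\F_p(\zeta)$, and replace $\zeta$ by an unknown root of its minimal polynomial. This preserves solvability, because the only roots in the border ring are the Galois conjugates of $\zeta$.
With auxiliary variables, every equation takes the form $z=z'+z''$ or $z=z'z''$, and the only constants are $1$ and $x$.

Take variables $u$ and $y_z$, with $y_1=u$ and $y_x=u^2$. Replace the two kinds of equations by $uy_z=uy_{z'}+uy_{z''}$ and $uy_z=y_{z'}y_{z''}$, and add $y_*=u^{H+1}$ using repeated squaring.
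A solution at a level $h\le H+1$ must have $v(u)=1$ and $h=H+1$. An $\F$-algebra automorphism of $\ring_{H+1}$ then takes $u$ to $x$. With $u=x$ and $y_z=xz$, the new equations are the old ones multiplied by $x^2$ and read mod $x^{H+2}$.
So the new system has a solution at a level $<H+2$ if and only if the CPD exists. Now apply Theorem \ref{universal}.
\end{proof}

\section{Conclusion and Next Steps}
In positive characteristic, deciding whether a border CPD exists for a threshold given in binary is PSPACE-hard, even for three-dimensional tensors whose border rank is known and equals their largest axis-rank. Over finite fields, this separates the problem from ordinary tensor rank unless $\mathrm{NP}=\mathrm{PSPACE}$.

We have not proved a matching upper bound. Over a finite field, guessing the CPD places the problem in NEXP, and the search of Yang (2024) uses space polynomial in $H$ rather than in $\log H$. An algorithm using space polynomial in the tensor size and $\log H$ would make the problem PSPACE-complete.

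Two other questions remain. The split operation relies on the additivity of $p$-th powers, so our hardness proof does not extend to characteristic zero, although Theorem \ref{universal} does. Also, both cases of Theorem \ref{main} have the same border rank, so it does not show that border rank without a threshold is PSPACE-hard.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
R. Andrews, A. Garg, and \'E. Schost. Hilbert's Nullstellensatz is in the counting hierarchy. arXiv:2602.17904, 2026.

A. Bertoni, G. Mauri, and N. Sabadini. Simulations among classes of random access machines and equivalence among numbers succinctly represented. \textit{Annals of Discrete Mathematics} 25, 1985.

M. Bl\"aser. Fast matrix multiplication. \textit{Theory of Computing Graduate Surveys} 5, 2013.

W. Buczy\'nska and J. Buczy\'nski. On differences between the border rank and the smoothable rank of a polynomial. \textit{Glasgow Mathematical Journal} 57, 2015.

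G. Christol. Ensembles presque p\'eriodiques $k$-reconnaissables. \textit{Theoretical Computer Science} 9, 1979.

S. Ganesh, P. Koiran, and R. Oliveira. Polynomial bounds on degeneration order from commutativity properties of tensor slices. arXiv:2608.10179, 2026.

Z. Guo, N. Saxena, and A. Sinhababu. Algebraic dependencies and PSPACE algorithms in approximative complexity over any field. \textit{Theory of Computing} 15, 2019.

J. Hartmanis and J. Simon. On the power of multiplication in random access machines. \textit{Symposium on Switching and Automata Theory}, 1974.

J. H\aa stad. Tensor rank is NP-complete. \textit{Journal of Algorithms} 11, 1990.

T. Lehmkuhl and T. Lickteig. On the order of approximation in approximative triadic decompositions of tensors. \textit{Theoretical Computer Science} 66, 1989.

N. Mn\"ev. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. \textit{Lecture Notes in Mathematics} 1346, 1988.

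M. Schaefer and D. \v Stefankovi\v c. The complexity of tensor rank. \textit{Theory of Computing Systems} 62, 2018.

Y. Shitov. How hard is the tensor rank? arXiv:1611.01559, 2016.

L. Stockmeyer and A. Meyer. Word problems requiring exponential time. \textit{Symposium on Theory of Computing}, 1973.

J. Yang. Depth-first search for tensor rank and border rank over finite fields. arXiv:2411.14676, 2024.

J. Yang. New results in canonical polyadic decomposition over finite fields. arXiv:2505.09824, 2025.
\endgroup

\end{document}
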